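# Stability of Non-Linear Kalman–Bucy Filters under Detectability and Directional Covariance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove time-uniform mean square bounds and exponential concentration inequalities for extended, unscented, and Gaussian assumed density Kalman–Bucy filters. The signal is a diffusion with additive noise and a smooth, globally Lipschitz drift, and the measurements are linear. Karvonen, Bonnabel, Moulines, and Särkkä obtained such bounds by assuming that the random covariance of the filter is bounded and makes the error dynamics contractive. We replace both hypotheses with a detectability condition on the model and an explicit, sufficiently large covariance inflation in directions determined by that condition. For a class containing the three filters, we show that quadratic detectability is necessary and sufficient for a single tuning to give every member bounded covariance and bounded mean square error. A non-Euclidean version of the condition suffices for the extended and assumed density filters. A version that restricts only large increments of the drift suffices for the unscented and assumed density filters. We also give a quadratically detectable planar model on which the extended and unscented filters diverge, from a suitable initialization, under every isotropic tuning.

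## 1. Introduction

A non-linear Kalman–Bucy filter propagates a state estimate $\widehat X_t$ and a matrix $P_t$ that determines its gain. The Riccati equation for $P_t$ is linearized around the estimate. The gain is therefore random, and when the estimate is poor it is computed from an incorrect linear model. This is the main obstacle to proving that the error $E_t=X_t-\widehat X_t$ stays bounded.

Consider a model with drift $f$, measurement matrix $H$, and measurement noise covariance $R$, and put $S=H^{\mathsf T}R^{-1}H$. Karvonen et al. [11, Theorem 3.1] bound $E_t$, for a large class of filters, under the almost sure hypotheses
$$
\sup_{t\ge0}\operatorname{tr}(P_t)\le\bar\lambda,\qquad \sup_{t\ge T}\,\sup_x\,\mu\big[J_f(x)-P_tS\big]\le-\lambda<0. \tag{1.1}
$$
Here $J_f$ is the Jacobian and $\mu$ the Euclidean logarithmic norm. Both hypotheses concern the random process $P_t$. The second can fail for stable linear Kalman–Bucy filters. It also forces $v^{\mathsf T}J_f(x)v\le-\lambda\|v\|^2$ on $\ker H$, so no tuning satisfies it for the constant velocity model with position measurements, written in its usual coordinates.

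Our main result, Theorem 3.1, assumes nothing about $P_t$. It derives a stabilizing constant tuning from a condition on $(f,H)$, and it holds for arbitrary noise levels and initial errors. Every model for which (1.1) can hold satisfies this condition. Theorem 4.1 shows that, for our class of filters as a whole, the condition cannot be weakened.

### 1.1. Previous Work and Technical Aspects

**Stability of non-linear Kalman filters.** The analysis in [11] builds on that of Del Moral, Kurtzmann, and Tugaut [6] for the extended Kalman–Bucy filter (EKF) on contractive, fully observed models. The results of [12, 13, 14] concern small initial errors or small noise. The global criterion of Bonnabel and Slotine [3] is an inequality involving $P_t$. High-gain tunings of the EKF are known to give convergent observers for systems in special normal forms [1, 7, 9]. We require no such form.

**Inflation with partial observations.** The closest result we know is due to Sanz-Alonso and Waniorek [16, Theorem 3.2]. They bound the expected error of a discrete-time Gaussian filter that is inflated in the observed subspace. Their signal is deterministic and has an absorbing ball, onto which the filter projects, and a squeezing property. Biswas and Branicki [2] analyze continuous-time ensemble filters using inflation together with a localization that deletes the unobserved parts of the covariance. Both works allow drifts that are not globally Lipschitz, which we do not. On the other hand, our signal is stochastic and may be unstable, and neither the estimate nor the covariance is projected.

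**Origins of the tools.** Quadratic detectability, (2.11) below, is classical in the design of constant-gain observers; see Tsinias [17] and Sanfelice and Praly [15]. Shaping a linear Kalman gain by adding large fictitious noise in selected directions is the loop recovery idea of Doyle and Stein [8]. Smoothing a contraction norm by a Moreau envelope was used for stochastic approximation by Chen et al. [5]. We pass from moments to concentration as in [6, 11]. What has to be added is control of a Riccati equation driven by an arbitrary estimate: we show that its gain stays close to a known stabilizing gain, however large the error is. For Riccati bounds in the fully observed case, see [10].

### 1.2. Contributions

1. For every quadratically detectable model with a smooth Lipschitz drift, Theorem 3.1 gives an explicit tuning and error bounds for all filters in the class of Section 2.3. The class includes unscented filters with a negative central weight.
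2. The theorem covers further models for particular filters. The EKF and the assumed density filter allow contraction of the unobserved coordinates in an arbitrary norm. Cubature and assumed density filters need Euclidean contraction only at large distances.
3. Theorem 4.1 shows that quadratic detectability is necessary for one tuning to bound the covariances of all filters in the class.
4. Proposition 4.2 shows that directional inflation cannot in general be replaced by isotropic inflation of any size.

Proposition 3.2 also extends [11, Theorem 3.1], up to constants, from the Euclidean norm to arbitrary norms. All results are in continuous time.

## 2. Non-Linear Systems and Filtering

This section defines the models, the filters, and the detectability condition. Auxiliary statements are proved in Appendix A.

### 2.1. Logarithmic Norms and Gauges

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the order on symmetric matrices, and $\|\xi\|_p=\mathbb E(\|\xi\|^p)^{1/p}$. The logarithmic norm induced by a norm $|\cdot|$ is $\mu_{|\cdot|}(A)=\lim_{s\downarrow0}(|I+sA|-1)/s$.

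A *gauge* is a $C^1$ function $\Psi\colon\mathbb R^n\to[0,\infty)$ that vanishes only at zero and satisfies $\Psi(sz)=s^2\Psi(z)$ and
$$
\Psi(z+w)\le\Psi(z)+\langle\nabla\Psi(z),w\rangle+\|w\|^2 . \tag{2.1}
$$
Homogeneity and the choices $z=0$ and $w=-\nabla\Psi(z)/2$ show that, for some $c\ge1$,
$$
c^{-2}\|z\|^2\le\Psi(z)\le\|z\|^2,\qquad\|\nabla\Psi(z)\|\le2\sqrt{\Psi(z)}. \tag{2.2}
$$
For the Euclidean gauge $\Psi=\|\cdot\|^2$ we take $c=1$.

**Lemma 2.1.** *Let $|\cdot|$ be a norm and $\mathcal B$ a bounded set of matrices on which $\mu_{|\cdot|}\le-\lambda_0<0$. For every $\lambda\in(0,\lambda_0)$ there is a gauge such that $\frac12\langle\nabla\Psi(z),Bz\rangle\le-\lambda\Psi(z)$ for all $z$ and all $B\in\mathcal B$.*

### 2.2. System Description

The state $X_t\in\mathbb R^{d_x}$ and the measurement $Y_t\in\mathbb R^{d_y}$ obey
$$
dX_t=f(X_t)\,dt+Q^{1/2}dW_t,\qquad dY_t=HX_t\,dt+R^{1/2}dV_t. \tag{2.3}
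$$
The Brownian motions $W$ and $V$ and the Gaussian initial state $X_0$ are independent, $Q\succeq0$, and $R\succ0$. The Jacobian $J_f$ is bounded and locally Lipschitz. We put $\|J_f\|=\sup_x\|J_f(x)\|$ and let $\mathcal A$ be the closed convex hull of $\{J_f(x):x\in\mathbb R^{d_x}\}$, which is compact.

We take $H$ to have full row rank $d_y\ge1$. Any non-zero $H$ can be reduced to this case by projecting $R^{-1/2}Y_t$ onto the range of $R^{-1/2}H$, which does not change the filters.

### 2.3. A Class of Kalman–Bucy Filters

As in [11], the filters have the form
$$
d\widehat X_t=\mathcal L_{\widehat X_t,P_t}\,dt+P_tH^{\mathsf T}R^{-1}\big(dY_t-H\widehat X_t\,dt\big), \tag{2.4a}
$$
$$
\partial_tP_t=\mathcal R_{\widehat X_t,P_t}+\mathcal R_{\widehat X_t,P_t}^{\mathsf T}+Q_{\rm tu}-P_tSP_t. \tag{2.4b}
$$
The tuning $Q_{\rm tu}\succ0$ is constant, and $\widehat X_0$ and $P_0\succ0$ are deterministic. Since $f$ is fixed, a filter is specified by two maps of $(x,P)$.

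**Assumption 2.2.** The maps $(x,P)\mapsto\mathcal L_{x,P},\mathcal R_{x,P}$ are locally Lipschitz on $\{P\succ0\}$. There is $\kappa\ge0$ such that
$$
\|\mathcal L_{x,P}-f(x)\|\le\kappa\sqrt{\operatorname{tr}(P)}. \tag{2.5}
$$
For every $(x,P)$ there is a finite decomposition
$$
\mathcal R_{x,P}=\sum_iA_iP_i,\qquad A_i\in\mathcal A,\quad P_i\succeq0,\quad\sum_iP_i=P. \tag{2.6}
$$

Such a filter is of *Jacobian type* if one term always suffices in (2.6). It is of *sigma-point type* if there are positive measures $\nu_{x,P}$, of mass at most a constant $\omega$, such that
$$
\mathcal R_{x,P}=\int[f(x+v)-f(x)]v^{\mathsf T}\,\nu_{x,P}(dv),\qquad\int vv^{\mathsf T}\,\nu_{x,P}(dv)=P. \tag{2.7}
$$
The following filters satisfy Assumption 2.2.

- **The EKF** has $\mathcal L_{x,P}=f(x)$ and $\mathcal R_{x,P}=J_f(x)P$. It is of Jacobian type, with $\kappa=0$.
- **The Gaussian assumed density filter** (ADF) has $\mathcal L_{x,P}=\mathbb E_{\mathcal N(x,P)}(f)$ and $\mathcal R_{x,P}=\mathbb E_{\mathcal N(x,P)}(J_f)P$. It is of both types, with $\omega=1$ and $\kappa=\|J_f\|$.
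- **Cubature filters**, such as the unscented and Gauss–Hermite filters, have $\mathcal L_{x,P}=\sum_iw_if(x+v_i)$ and $\mathcal R_{x,P}=\sum_iw_if(x+v_i)v_i^{\mathsf T}$. Here $v_i=\sqrt P\xi_i$, with the symmetric or Cholesky square root. We require $\sum_iw_i=1$, $\sum_iw_i\xi_i=0$, $\sum_iw_i\xi_i\xi_i^{\mathsf T}=I$, and $w_i\ge0$ whenever $\xi_i\ne0$. These filters are of sigma-point type, with $\omega=\sum_{\xi_i\neq0}w_i$ and $\kappa=\sqrt\omega\|J_f\|$.

### 2.4. Detectability and Directional Inflation

**Assumption 2.3.** There are a matrix $\Gamma$ for which $U=\begin{bmatrix}R^{-1/2}H\\ \Gamma\end{bmatrix}$ is square and invertible, a gauge $\Psi$ on $\mathbb R^{d_x-d_y}$, and constants $\lambda>0$ and $\beta\ge0$ such that
$$
\tfrac12\big\langle\nabla\Psi(\Gamma v),\Gamma[f(x+v)-f(x)]\big\rangle\le-\lambda\Psi(\Gamma v)+\beta\qquad\text{for all }x\in\mathbb R^{d_x},\ v\in\ker H. \tag{2.8}
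$$

If $H$ is invertible, the assumption holds trivially with $\beta=0$ and the Euclidean gauge. In general, let $G$ be the matrix determined by $HG=I$ and $\Gamma G=0$. We use the tuning
$$
Q_{\rm tu}=Q_0+\theta^2GRG^{\mathsf T}, \tag{2.9}
$$
where $\theta>0$ and $Q_0\succ0$ is arbitrary. For example, one may take $Q_0=Q$ if $Q\succ0$.

We call $UX_t$ and $R^{-1/2}Y_t$ *normal coordinates*. The matrices $P_t,Q,Q_0,\mathcal R$ transform by $M\mapsto UMU^{\mathsf T}$. This preserves (2.4), Assumption 2.2, both filter types, and $\omega$, though $\kappa$ may change. In these coordinates we write $x=(y,z)$ and $f=(f_1,f_2)$ and partition matrices accordingly. Then
$$
H=[\,I\ \ 0\,],\qquad R=I,\qquad S=\operatorname{diag}(I,0),\qquad Q_{\rm tu}=Q_0+\theta^2S.
$$
By differentiation and the mean value formula, (2.8) with $\beta=0$ is equivalent to
$$
\tfrac12\langle\nabla\Psi(z),A_{22}z\rangle\le-\lambda\Psi(z)\qquad\text{for all }z\text{ and all }A\in\mathcal A. \tag{2.10}
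$$
By Lemma 2.1, such a gauge exists whenever some logarithmic norm of $\partial f_2/\partial z$ is uniformly negative.

The model is *quadratically detectable* if there is $\Lambda\succ0$ such that
$$
v^{\mathsf T}\Lambda Av<0\qquad\text{for all }A\in\mathcal A,\ v\in\ker H\setminus\{0\}. \tag{2.11}
$$
In that case, let the columns of $N$ be a basis of $\ker H$ with $N^{\mathsf T}\Lambda N=I$, and set $\Gamma=N^{\mathsf T}\Lambda$. Then $\langle\Gamma v,\Gamma Av\rangle=v^{\mathsf T}\Lambda Av$ on $\ker H$. By compactness, Assumption 2.3 holds with the Euclidean gauge and $\beta=0$. If $\mathcal A$ lies in a known polytope, it suffices to verify (2.11) at the vertices, which is a finite system of linear matrix inequalities.

## 3. Stability of Kalman–Bucy Filters

Subtracting (2.4a) from the state equation gives
$$
dE_t=\big[f(X_t)-\mathcal L_{\widehat X_t,P_t}-P_tSE_t\big]dt+Q^{1/2}dW_t-P_tH^{\mathsf T}R^{-1/2}dV_t. \tag{3.1}
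$$
The main theorem is stated in normal coordinates. To return to the original ones, multiply the bounds on $\|E_t\|^2$ by $\|U^{-1}\|^2$. We put
$$
L=\max\{\|J_f\|,\lambda\},\qquad\chi=cL/\lambda\ge1 .
$$
The proof is in Appendix C.

**Theorem 3.1.** *Consider the filter (2.4) for the model (2.3), under Assumptions 2.2 and 2.3 and with the tuning (2.9). Suppose that one of the following holds, and define $k$ and $q$ accordingly:*

- *(a) $\beta=0$ and the filter is of Jacobian type; $k=1$ and $q=\|Q_0\|$.*
- *(b) $\beta=0$ and $\Psi$ is Euclidean; $k=d_y$ and $q=\operatorname{tr}(Q_0)$.*
- *(c) $\Psi$ is Euclidean and the filter is of sigma-point type; $k=d_y$ and $q=\operatorname{tr}(Q_0)+2\omega\beta$.*

*Let*
$$
\theta\ge\max\big\{3000\,k\chi^3L,\ 50\chi\sqrt{cq}\big\}, \tag{3.2}
$$
*and define*
$$
\lambda_P=65k\chi^2\theta+\frac{20c^2q}{\lambda},\qquad\ell=L+\frac{2(2L\lambda_P+q)}{\theta},
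$$
$$
\alpha_1=\ell\operatorname{tr}(Q)+2d_y\theta\ell^2+\lambda\beta+\kappa^2d_x\lambda_P,\qquad\alpha_2=\ell\|Q\|+2\theta\ell^2 .
$$
*For every initialization there are deterministic finite constants $T$ and $C_T$ such that $\sup_{t\ge0}\|P_t\|\le C_T$ and $\sup_{t\ge T}\|P_t\|\le\lambda_P$ almost surely, and $\sup_{t\le T}\mathbb E(\|E_t\|^2)\le C_T$. For $t\ge T$ and $\delta>0$ the error satisfies the **exponential concentration inequality***
$$
\mathbb P\bigg[\|E_t\|^2\ge C_T(1+\delta)\mathrm e^{-\lambda(t-T)}+\frac{96\,\mathrm e\,c^2}{\lambda^2}(\alpha_1+2\delta\alpha_2)\bigg]\le\mathrm e^{-\delta} \tag{3.3}
$$
*and the **mean square bound***
$$
\mathbb E(\|E_t\|^2)\le32c^2\,\mathbb E(\|E_T\|^2)\,\mathrm e^{-\lambda(t-T)}+\frac{96c^2\alpha_1}{\lambda^2}. \tag{3.4}
$$

We comment on the mechanism and the scope of the theorem.

**Error covariance.** The inflation has order $\theta^2$, but detectability keeps $P_t$ of order $\theta$ along every path of the estimate. The Riccati equation then forces the gain to be $\theta G+O(1)$. The observed error consequently relaxes at a rate of order $\theta$, while its influence on the unobserved error remains of order one. A small-gain argument completes the proof.

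**Dimensional dependency.** In case (a), the threshold (3.2) involves only $L$, $\lambda$, $c$, and $\|Q_0\|$. If these quantities, $\theta$, $\|Q\|$, and $\kappa$ are fixed as the dimension grows, then $\alpha_1=O(d_x)$ and $\alpha_2=O(1)$. By comparison, the inflation estimate in [11, Section 5.2] deteriorates with $d_x$ even for fully observed models.

**Small noise.** Suppose that $\beta=0$, and replace $(Q,R,Q_0,\Gamma)$ by $(\varepsilon^2Q,\varepsilon^2R,\varepsilon^2Q_0,\Gamma/\varepsilon)$. The threshold (3.2) and $\alpha_1$ are unchanged. In the original coordinates we obtain $\limsup_{t\to\infty}\mathbb E(\|E_t\|^2)=O(\varepsilon^2)$ from every initialization, with an inflation of order $\varepsilon^2$.

**User-specified matrices $P_t$.** The theorem in [11] also allows matrices $P_t$ that do not solve (2.4b). Its assumption on $\mathcal L$ implies (2.5), as shown in Appendix A. The next result therefore contains it up to constants, where tail bounds are compared for $\delta\ge1$.

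**Proposition 3.2.** *Let $\widehat X_t$ solve (2.4a), where (2.5) holds and $P_t\succeq0$ is progressively measurable with $\operatorname{tr}(P_t)\le\bar\lambda$. Suppose that, for some norm, $\mu_{|\cdot|}[J_f(x)-P_tS]\le-\lambda_0<0$ for all $x$ and $t\ge T$ almost surely. For every $\lambda\in(0,\lambda_0)$ there is $c\ge1$ such that, for $p\ge2$ and $t\ge T$,*
$$
\|E_t\|_p\le c\bigg(\mathrm e^{-\lambda(t-T)}\|E_T\|_p+\frac{\kappa\bar\lambda^{1/2}}{\lambda}+\sqrt{\frac{(p-1)(\operatorname{tr}(Q)+\|S\|\bar\lambda^2)}{2\lambda}}\bigg).
$$
*Moreover, $\sup_{t\ge0}\|E_t\|_p=O(\sqrt p)$, so the error has time-uniform sub-Gaussian tails.*

## 4. Necessity of the Assumptions

We first show that case (b) of Theorem 3.1 covers exactly the models that can be handled for the whole class of filters. The proof is in Appendix D.

**Theorem 4.1.** *For the model (2.3), the following are equivalent.*

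- *(i) The model is quadratically detectable.*
- *(ii) There is $Q_{\rm tu}\succ0$ such that every filter satisfying Assumption 2.2, from every initialization, has almost surely bounded covariance and bounded mean square error.*
- *(iii) There are $Q_{\rm tu}\succ0$ and an initialization such that every filter satisfying Assumption 2.2 has almost surely bounded covariance.*
- *(iv) There is no finite family of matrices $A_i\in\mathcal A$ and vectors $v_i\in\ker H$, with some $v_i\ne0$, such that*
$$
M:=\sum_i\big(A_iv_iv_i^{\mathsf T}+v_iv_i^{\mathsf T}A_i^{\mathsf T}\big)\succeq0. \tag{4.1}
$$

Thus, if some tuning secures the first hypothesis in (1.1) for the whole class, then some tuning makes the whole class stable. The necessity statement concerns the class, and its proof uses a specially constructed member. Individual filters can be stable under weaker conditions, such as those of cases (a) and (c).

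The next result, proved in Appendix E, shows that the direction of the inflation matters.

**Proposition 4.2.** *Let $\varphi$ be smooth with $\varphi(z)=|z|$ for $|z|\ge1$, let $Q$ be arbitrary, and take*
$$
f(y,z)=\big(-3y+8\varphi(z),\ y-z\big),\qquad H=[\,1\ \ 0\,],\qquad R=1.
$$
*This model satisfies (2.11) with $\Lambda=I$. Nevertheless, for every $\eta>0$, the EKF and each cubature filter with $Q_{\rm tu}=\eta I$ admit a choice of $\mathbb E(X_0)$, $\widehat X_0$, and $P_0$ for which*
$$
\inf_{t\ge0}\mathrm e^{-2t}\,\mathbb E(\|E_t\|^2)>0.
$$

By Theorem 3.1, the same filters are stable from every initialization when $Q_{\rm tu}=\operatorname{diag}(\eta+\theta^2,\eta)$ and $\theta$ is large.

## 5. Example Models

In this section, stability refers to the conclusions of Theorem 3.1 under the tuning (2.9) and (3.2).

### 5.1. Linear Models and Bounded Perturbations

Let $(A,H)$ be detectable, and choose $K$ so that $A-KH$ is Hurwitz. A Lyapunov matrix $\Lambda$ of $A-KH$ satisfies (2.11) for $f(x)=Ax$. Conversely, applying (2.11) to the real and imaginary parts of an unobservable eigenvector shows that its eigenvalue has negative real part. For linear models, (2.11) is therefore ordinary detectability.

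Now let $f(x)=Ax+g(x)$, where $g$ is bounded and $f$ is as in Section 2.2. Choose $\Gamma$ and $\lambda>0$ with $\langle\Gamma v,\Gamma Av\rangle\le-2\lambda\|\Gamma v\|^2$ on $\ker H$. Young's inequality gives (2.8) with the Euclidean gauge and $\beta=\sup_x\|\Gamma g(x)\|^2/\lambda$. By case (c), the ADF and all cubature filters are stable, with no smallness condition on $g$ or $J_g$.

Case (c) does not extend to the EKF. Take $f(y,z)=(0,-z+2\tanh z)$, $H=[\,1\ \ 0\,]$, $\widehat X_0=0$, and diagonal $P_0$ and $Q_{\rm tu}$. The EKF estimate of $z$ then remains zero and $P_{t,22}$ grows exponentially.

### 5.2. Fully Detected Models

Let $H=[\,I\ \ 0\,]$, and suppose that some logarithmic norm of $\partial f_2/\partial z$ is uniformly negative. For the maximum norm, this means that the diagonal is negative and dominates each row by a uniform margin. The other three blocks of $J_f$ need only be bounded.

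With $\Gamma=[\,0\ \ I\,]$, case (a) gives stability of the EKF and the ADF. If the norm is Euclidean, case (b) covers the entire class. An extension to models of this kind was proposed in the conclusions of [11].

### 5.3. Chains of Non-Linear Integrators

Suppose that only $x_1$ is measured, that $\partial f_j/\partial x_l=0$ for $l>j+1$, and that $\inf_x|\partial f_j/\partial x_{j+1}|>0$ for $j<d_x$. Here subscripts denote scalar components. We verify condition (iv) of Theorem 4.1.

Assume (4.1), and suppose that the first $j<d_x$ coordinates of every $v_i$ vanish, as they do for $j=1$. Then $M_{jj}=0$. Since $M\succeq0$,
$$
0=M_{j,j+1}=\sum_i(A_i)_{j,j+1}\,v_{i,j+1}^2 .
$$
The coefficients are non-zero and have a common sign, so every $v_{i,j+1}$ vanishes. By induction all $v_i$ are zero.

Every filter in the class is therefore stable, although no component of the signal need be. The existence of a quadratic Lyapunov function for such chains is known from the theory of constant-gain observers [9]; the conclusion about the filters (2.4) comes from Theorem 3.1. The integrated velocity model of [11, Section 5.3] is a chain with $d_x=2$, and its damping assumption is not needed here.

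### 5.4. One Unobserved Direction

Let $\ker H$ be spanned by $v$. After normalization, (4.1) says that $Avv^{\mathsf T}+vv^{\mathsf T}A^{\mathsf T}\succeq0$ for some $A\in\mathcal A$. The quadratic form of this matrix vanishes on $v^\perp$, so semidefiniteness is equivalent to $Av=sv$ with $s\ge0$. Hence the conditions of Theorem 4.1 hold if and only if every pair $(A,H)$ with $A\in\mathcal A$ is detectable.

## 6. Conclusions and Discussion

For Lipschitz models with linear measurements, the two hypotheses (1.1) on the random covariance can be replaced by a detectability condition and an explicit constant tuning. Quadratic detectability is the exact condition for the class in Assumption 2.2, and the standard filters are stable under weaker conditions.

The numerical constants have not been optimized, and (3.2) is likely to be far too conservative as a practical tuning rule. Inflation also amplifies measurement noise, so the bounds do not assert near-optimal accuracy. We have not characterized the models on which the EKF alone, or the unscented filter alone, admits a stabilizing tuning.

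## Appendix A. Gauges and Filters

**Proof of Lemma 2.1.** For $\varepsilon>0$ define the Moreau envelope
$$
\Psi(z)=\min_u\big\{\varepsilon|u|^2+\|z-u\|^2\big\}.
$$
It is $C^1$. If $u$ is the minimizer, then $\nabla\Psi(z)=2(z-u)$ is a subgradient of $\varepsilon|\cdot|^2$ at $u$. Positivity and homogeneity are clear, and using the same $u$ at $z+w$ gives (2.1).

Let $|\cdot|\le C\|\cdot\|$. Subgradients are bounded by directional derivatives, so
$$
\langle z-u,Bu\rangle\le-\lambda_0\varepsilon|u|^2,\qquad\|z-u\|\le\varepsilon C|u|.
$$
In particular, $\|z-u\|^2\le\varepsilon C^2\Psi(z)$. Therefore
$$
\tfrac12\langle\nabla\Psi(z),Bz\rangle\le-\lambda_0\varepsilon|u|^2+\|B\|\|z-u\|^2\le-\big[\lambda_0-\varepsilon C^2(\lambda_0+\|B\|)\big]\Psi(z).
$$
A small $\varepsilon$ gives the claim. ∎

**The standard filters.** The Jacobian form of the EKF and the ADF is immediate. For the ADF, Gaussian integration by parts gives (2.7) with $\nu=\mathcal N(0,P)$. For a cubature filter, (2.7) holds with $\nu=\sum_{\xi_i\ne0}w_i\delta_{v_i}$, and (2.6) holds with
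$$
A_i=\int_0^1J_f(x+sv_i)\,ds,\qquad P_i=w_iv_iv_i^{\mathsf T}.
$$
In both cases $\mathcal L_{x,P}-f(x)=\int[f(x+v)-f(x)]\,\nu(dv)$, so the Cauchy–Schwarz inequality gives (2.5). Local Lipschitz continuity follows from that of $f$, $J_f$, and the matrix square root.

**Relation to the assumption in [11].** Applied to $f$, that assumption yields a constant $C_f$ such that
$$
\langle x'-x,f(x')-\mathcal L_{x,P}\rangle\le\|J_f\|\|x'-x\|^2+C_f\operatorname{tr}(P).
$$
Take $x'-x$ of length $s$ in the direction of $f(x)-\mathcal L_{x,P}$. Then $\|f(x)-\mathcal L_{x,P}\|\le2\|J_f\|s+C_f\operatorname{tr}(P)/s$. Minimizing over $s>0$ gives (2.5).

**Global existence.** Under Assumption 2.2, the system (2.4) has a unique local solution for every tuning. By (2.6),
$$
\partial_t\operatorname{tr}(P_t)\le2\|J_f\|\operatorname{tr}(P_t)+\operatorname{tr}(Q_{\rm tu}),
$$
so $P_t$ is deterministically bounded on bounded intervals. If $Pw=sw$ and $\|w\|=1$, then
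$$
|w^{\mathsf T}\mathcal R_{x,P}w|\le\|J_f\|\sum_i\|P_i\|^{1/2}(w^{\mathsf T}P_iw)^{1/2}\le\|J_f\|\sqrt{s\operatorname{tr}(P)}
$$
and $w^{\mathsf T}PSPw\le s^2\|S\|$. Since $Q_{\rm tu}\succ0$, the smallest eigenvalue of $P_t$ increases whenever it is small enough, and it cannot reach zero.

On bounded intervals, (3.1) thus has bounded diffusion coefficients and a drift bounded by $C(1+\|E_t\|)$. The Burkholder–Davis–Gundy and Grönwall inequalities show that the solution is global and that $\sup_{s\le t}\|E_s\|$ has moments of all orders.

## Appendix B. Differential Inequalities

We write $D^+$ for the upper right Dini derivative.

**Lemma B.1.** *Let $\Psi$ be a gauge, $p\ge2$, $\gamma\in\mathbb R$, and $\beta\ge0$. Let $d\xi_t=g_t\,dt+\sigma_t\,dB_t$, where $B$ is a Brownian motion, $\operatorname{tr}(\sigma_t\sigma_t^{\mathsf T})\le s_1$, and $\|\sigma_t\sigma_t^{\mathsf T}\|\le s_2$. Suppose that*
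$$
\tfrac12\langle\nabla\Psi(\xi_t),g_t\rangle\le-\gamma\Psi(\xi_t)+h_t\sqrt{\Psi(\xi_t)}+\beta
$$
*for a continuous adapted process $h_t\ge0$. Suppose also that the supremum of $\|\xi_t\|+h_t$ over each bounded interval has all moments. Then $N_t=\|\sqrt{\Psi(\xi_t)}\|_p$ is continuous and*
$$
D^+N_t^2\le-2\gamma N_t^2+2\|h_t\|_pN_t+2\beta+s_1+(p-2)s_2 .
$$

*Proof.* Continuity follows from dominated convergence. By (2.1), mollifications of $\Psi$ have Hessian at most $2I$. They converge locally uniformly to $\Psi$, together with their gradients. Passing to the limit in Itô's formula shows that $\Psi(\xi_t)$ is a continuous semimartingale with
$$
d\Psi(\xi_t)\le\langle\nabla\Psi(\xi_t),d\xi_t\rangle+s_1\,dt .
$$
By (2.2), its quadratic variation grows at rate at most $4s_2\Psi(\xi_t)$.

Put $Z_t=\Psi(\xi_t)+\varepsilon$, $n=p/2$, and $u_\varepsilon=2|\gamma|\varepsilon+2\beta+s_1+(p-2)s_2$. Itô's formula gives
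$$
dZ_t^n\le nZ_t^{n-1}\big(-2\gamma Z_t+2h_t\sqrt{Z_t}+u_\varepsilon\big)dt+dM_t,
$$
where $M$ is a martingale by the moment assumption. Take expectations and use Hölder's inequality. For $N_{\varepsilon,t}=\|\sqrt{Z_t}\|_p$ this yields
$$
D^+N_{\varepsilon,t}^2\le-2\gamma N_{\varepsilon,t}^2+2\|h_t\|_pN_{\varepsilon,t}+u_\varepsilon .
$$
Integrate over an arbitrary interval and let $\varepsilon\downarrow0$. The limiting integrand is continuous, which gives the claim. ∎

We also use the following scalar fact. Let $a_t,g_t\ge0$ be continuous, let $\gamma,u>0$, and put $a_*=\sqrt{u/(2\gamma)}$ and $\bar a=(a-a_*)_+$. Then
$$
D^+a^2\le-2\gamma a^2+2ag+u\quad\Longrightarrow\quad D^+\bar a\le-\gamma\bar a+g. \tag{B.1}
$$
Where $a<a_*$ the conclusion is trivial. Elsewhere, divide by $2a$ and use $u/(2a)\le\gamma a_*$.

**Lemma B.2.** *Let $c\ge1$, $\rho\ge L\ge\lambda>0$, $\gamma\ge4cL\rho/\lambda$, and $h,u_1,u_2\ge0$. Suppose that continuous functions $a_t,b_t\ge0$ satisfy*
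$$
D^+a^2\le-2\gamma a^2+2a(cLb+h)+u_1,\qquad D^+b^2\le-2\lambda b^2+2b(\rho a+h)+u_2 .
$$
*With $a_*=\sqrt{u_1/(2\gamma)}$ and $b_*=\sqrt{u_2/(2\lambda)}$, we have*
$$
a_t+cb_t\le\mathrm e^{-\gamma t}a_0+\frac{3c}2\mathrm e^{-\lambda t/2}\Big(b_0+\frac{2\rho}\gamma a_0\Big)+\frac{4c}\lambda(\rho a_*+\lambda b_*+h).
$$

*Proof.* By a limiting argument we may assume that $u_1,u_2>0$. Put $\bar a=(a-a_*)_+$, $\bar b=(b-b_*)_+$, and $w=\bar b+(2\rho/\gamma)\bar a$. We have $2\rho cL/\gamma\le\lambda/2$, $2\rho/\gamma\le1/2$, and $\gamma\ge4\lambda$. Hence (B.1) gives
$$
D^+w\le-\tfrac\lambda2\bar b-\rho\bar a+\rho a_*+\tfrac\lambda2b_*+\tfrac32h\le-\tfrac\lambda2w+\rho a_*+\tfrac\lambda2b_*+\tfrac32h .
$$
It follows that
$$
b_t\le\mathrm e^{-\lambda t/2}w_0+b_\infty,\qquad b_\infty=2\rho a_*/\lambda+2b_*+3h/\lambda .
$$
Insert this into $D^+\bar a\le-\gamma\bar a+cLb+h$. Since $cL/\gamma\le1/4$ and $cL/(\gamma-\lambda/2)\le1/2$,
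$$
a_t\le a_*+\mathrm e^{-\gamma t}a_0+\tfrac12\mathrm e^{-\lambda t/2}w_0+\tfrac14b_\infty+h/(4\lambda).
$$
Add $c$ times the bound on $b_t$ and use $w_0\le b_0+2\rho a_0/\gamma$. ∎

## Appendix C. Proofs of Theorem 3.1 and Proposition 3.2

**Proof of Theorem 3.1.** The definitions give $\ell\le261k\chi^2L+82c\chi q/\theta$. By (3.2),
$$
8\chi\ell\le2088k\chi^3L+656c\chi^2q/\theta\le\theta. \tag{C.1}
$$
In particular, $\lambda\le L\le\ell\le\theta/8$, and Lemma B.2 applies with $\gamma=\theta/2$ and either $\rho=L$ or $\rho=\ell$. We abbreviate $\mathcal R_t=\mathcal R_{\widehat X_t,P_t}$. Steps 1 and 2 are pathwise, and their constants do not depend on the path.

**Step 1: the covariance.** Expanding $(P_t-\theta I)S(P_t-\theta I)\succeq0$ and using (2.4b), we obtain
$$
\partial_tP_t\preceq\mathcal R_t+\mathcal R_t^{\mathsf T}-\theta(SP_t+P_tS)+2\theta^2S+Q_0. \tag{C.2}
$$

*Case (a).* The matrix $A_t=\mathcal R_tP_t^{-1}$ is continuous in $t$ and belongs to $\mathcal A$. Let $\Phi_{t,s}$ be the transition matrix of $A_t-\theta S$. Variation of constants in (C.2) gives
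$$
P_t\preceq\Phi_{t,0}P_0\Phi_{t,0}^{\mathsf T}+\int_0^t\Phi_{t,s}(2\theta^2S+Q_0)\Phi_{t,s}^{\mathsf T}\,ds .
$$
Let $(y_t,z_t)=\Phi_{t,s}(y_s,z_s)$. By (2.2) and (2.10), the functions $a=\|y\|$ and $b=\sqrt{\Psi(z)}$ satisfy the hypotheses of Lemma B.2 with $\rho=L$ and $h=u_1=u_2=0$. Since $\|(y,z)\|\le a+cb$,
$$
\|(y_t,z_t)\|\le\mathrm e^{-\theta(t-s)/2}\|y_s\|+\frac{3c}2\mathrm e^{-\lambda(t-s)/2}\Big(\|z_s\|+\frac{4L}\theta\|y_s\|\Big).
$$
Consequently,
$$
\|\Phi_{t,s}\|\le3c\,\mathrm e^{-\lambda(t-s)/2},\qquad\|\Phi_{t,s}S\|\le\mathrm e^{-\theta(t-s)/2}+\frac{6cL}\theta\mathrm e^{-\lambda(t-s)/2}.
$$
As $S^2=S$, these estimates give
$$
\|P_t\|\le9c^2\mathrm e^{-\lambda t}\|P_0\|+4\theta+144\chi^2\lambda+9c^2q/\lambda .
$$
The constant part is at most $22\chi^2\theta+9c^2q/\lambda<\lambda_P$. In this case we also have $\|\mathcal R_t\|\le L\|P_t\|$.

*Cases (b) and (c).* Here $c=1$. Put $a^2=\operatorname{tr}(P_{t,11})$ and $b^2=\operatorname{tr}(P_{t,22})$. In both cases
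$$
\mathcal R_t=\int g(v)v^{\mathsf T}\,d\nu,\qquad P_t=\int vv^{\mathsf T}\,d\nu .
$$
In case (c), this is (2.7) with $g(v)=f(\widehat X_t+v)-f(\widehat X_t)$. In case (b), split each $P_i$ in (2.6) into rank-one terms $vv^{\mathsf T}$; the integrals are then finite sums over these terms, with $g(v)=A_iv$.

For $v=(y,z)$, the Lipschitz bound and (2.8) or (2.10) give
$$
\langle y,g_1(v)\rangle\le L\|y\|^2+L\|y\|\|z\|,\qquad\langle z,g_2(v)\rangle\le-\lambda\|z\|^2+L\|y\|\|z\|+\beta .
$$
Integrate, apply the Cauchy–Schwarz inequality, and take the traces of the diagonal blocks of (C.2). This yields
$$
\partial_ta^2\le-\theta a^2+2Lab+2d_y\theta^2+q,\qquad\partial_tb^2\le-2\lambda b^2+2Lab+q .
$$
By Lemma B.2,
$$
\sqrt{\operatorname{tr}(P_t)}\le C\mathrm e^{-\lambda t/2}+4(\chi a_*+b_*),\qquad a_*^2=2d_y\theta+\frac q\theta,\quad b_*^2=\frac q{2\lambda},
$$
where $C$ depends only on $P_0$. Since $\chi^2/\theta\le1/(8\lambda)$,
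$$
16(\chi a_*+b_*)^2\le64d_y\chi^2\theta+20q/\lambda<\lambda_P .
$$
In these cases (2.6) gives $\|\mathcal R_t\|\le L\operatorname{tr}(P_t)$.

In all three cases, $P_t$ is therefore bounded by a deterministic constant, and there is a deterministic $T_1$ such that
$$
\|P_t\|\le\lambda_P,\qquad\|\mathcal R_t\|\le L\lambda_P\qquad(t\ge T_1).
$$

**Step 2: the gain.** Put $F_t=\mathcal R_t+\mathcal R_t^{\mathsf T}+Q_0$, $\Delta_t=P_{t,11}-\theta I$, and $\phi=2L\lambda_P+q$. Then $\|F_t\|\le\phi$ for $t\ge T_1$, and $\phi/\theta=(\ell-L)/2\le\theta/16$. The first block column of (2.4b) reads
$$
\partial_t\Delta_t=F_{t,11}-\Delta_t(P_{t,11}+\theta I),\qquad\partial_tP_{t,21}=F_{t,21}-P_{t,21}P_{t,11}.
$$
Since $P_{t,11}+\theta I\succeq\theta I$, variation of constants gives
$$
\|\Delta_t\|\le(\lambda_P+\theta)\mathrm e^{-\theta(t-T_1)}+\theta/16 .
$$
Thus $\|\Delta_t\|\le\theta/8$ after a deterministic time $T_2$. From then on, the second equation gives
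$$
\|P_{t,21}\|\le\lambda_P\mathrm e^{-7\theta(t-T_2)/8}+8\phi/(7\theta).
$$
Hence there is a deterministic $T\ge T_2$ such that
$$
\tfrac78\theta I\preceq P_{t,11}\preceq\tfrac98\theta I,\qquad\|P_{t,21}\|\le2\phi/\theta=\ell-L\qquad(t\ge T). \tag{C.3}
$$

**Step 3: moments of the error.** Write $E_t=(y_t,z_t)$, and let $(g_{t,1},g_{t,2})$ be the drift in (3.1). For $t\ge T$, (2.5) gives $\|\mathcal L_{\widehat X_t,P_t}-f(\widehat X_t)\|\le h:=\kappa\sqrt{d_x\lambda_P}$. Split $f(X_t)-f(\widehat X_t)$ at the point $\widehat X_t+(0,z_t)$. By (2.2), (2.8), and (C.3),
$$
\langle y_t,g_{t,1}\rangle\le-\tfrac\theta2\|y_t\|^2+\|y_t\|\big(cL\sqrt{\Psi(z_t)}+h\big),
$$
$$
\tfrac12\langle\nabla\Psi(z_t),g_{t,2}\rangle\le-\lambda\Psi(z_t)+\sqrt{\Psi(z_t)}\big(\ell\|y_t\|+h\big)+\beta .
$$
The diffusion covariances of $y_t$ and $z_t$ are $Q_{11}+P_{t,11}^2$ and $Q_{22}+P_{t,21}P_{t,21}^{\mathsf T}$.

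Fix $p\ge2$, and put $q_p=\operatorname{tr}(Q)+(p-2)\|Q\|$ and $d_p=d_y+p-2$. Apply Lemma B.1 to each block. The functions $a_t=\|y_t\|_p$ and $b_t=\|\sqrt{\Psi(z_t)}\|_p$ then satisfy the hypotheses of Lemma B.2 on $[T,\infty)$, with $\rho=\ell$ and
$$
u_1=q_p+\tfrac32\theta^2d_p,\qquad u_2=q_p+\ell^2d_p+2\beta .
$$
Because $\lambda\le\ell\le\theta/8$,
$$
(\ell a_*+\lambda b_*+h)^2\le3\Big(\frac{\ell^2u_1}\theta+\frac{\lambda u_2}2+h^2\Big)\le3\big[\alpha_1+(p-2)\alpha_2\big].
$$
We also have $\|E_t\|_p\le a_t+cb_t$ and $a_T,b_T\le\|E_T\|_p$. The transient terms in Lemma B.2 therefore sum to at most $4c\|E_T\|_p\mathrm e^{-\lambda(t-T)/2}$. Squaring gives
$$
\|E_t\|_p^2\le32c^2\|E_T\|_p^2\,\mathrm e^{-\lambda(t-T)}+\frac{96c^2}{\lambda^2}\big[\alpha_1+(p-2)\alpha_2\big]. \tag{C.4}
$$
The case $p=2$ is (3.4).

**Step 4: concentration.** On $[0,T]$, apply Lemma B.1 to $E_t$ with the Euclidean gauge. Since $P_t$ is bounded, $D^+\|E_t\|_p^2\le C(\|E_t\|_p^2+p)$ with $C$ independent of $p$. The initial error is Gaussian, so Grönwall's inequality gives
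$$
\sup_{t\le T}\|E_t\|_p^2\le C'p\qquad(p\ge2). \tag{C.5}
$$
By Markov's inequality, the probability that $\|E_t\|^2$ is at least $\mathrm e$ times the right-hand side of (C.4) is at most $\mathrm e^{-p/2}$. Taking $p=2+2\delta$ and using (C.5) proves (3.3). ∎

**Proof of Proposition 3.2.** Apply Lemma 2.1 to the convex set
$$
\mathcal B=\big\{B:\mu_{|\cdot|}(B)\le-\lambda_0,\ \|B\|\le\|J_f\|+\bar\lambda\|S\|\big\}.
$$
For $t\ge T$, the mean value formula expresses the drift of (3.1) as $B_tE_t+r_t$, with $B_t\in\mathcal B$ and $\|r_t\|\le\kappa\bar\lambda^{1/2}$. Lemma B.1 applies with $\gamma=\lambda$, $\beta=0$, $h_t=\kappa\bar\lambda^{1/2}$, and $s_1=s_2=\operatorname{tr}(Q)+\|S\|\bar\lambda^2$. The stated bound follows from (B.1) and (2.2). The argument for (C.5) applies without change and gives the last assertion. ∎

## Appendix D. Proof of Theorem 4.1

The implication (i)⇒(ii) follows from Section 2.4 and Theorem 3.1(b), because the threshold in that case does not depend on the filter. The implication (ii)⇒(iii) is immediate.

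**(iii)⇒(iv).** Suppose that a family satisfying (4.1) exists. Put $P_*=\sum_iv_iv_i^{\mathsf T}$, so that $P_*\neq0$ and $HP_*=0$. For $P\succ0$ let
$$
\tau(P)=\max\{s:P\succeq sP_*\}=\|P^{-1/2}P_*P^{-1/2}\|^{-1}.
$$
This function is locally Lipschitz. Hence
$$
\mathcal L_{x,P}=f(x),\qquad\mathcal R_{x,P}=\tau(P)\sum_iA_iv_iv_i^{\mathsf T}+A_1\big(P-\tau(P)P_*\big)
$$
define a filter satisfying Assumption 2.2.

Given any $Q_{\rm tu}\succ0$ and $P_0\succ0$, choose $\varepsilon>0$ with $\varepsilon P_*\prec Q_{\rm tu}$ and $\varepsilon P_*\prec P_0$. We claim that $D_t=P_t-\varepsilon(1+t)P_*$ remains positive-definite.

Otherwise, let $t>0$ be the first time at which $D_t$ is singular, and take $w\ne0$ with $D_tw=0$. Then $w^{\mathsf T}(\partial_tD_t)w\le0$. At this time $\tau(P_t)=\varepsilon(1+t)$ and $HP_tw=\tau(P_t)HP_*w=0$. So (2.4b) gives
$$
w^{\mathsf T}(\partial_tD_t)w=\tau(P_t)\,w^{\mathsf T}Mw+w^{\mathsf T}(Q_{\rm tu}-\varepsilon P_*)w>0,
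$$
a contradiction. Thus $\operatorname{tr}(P_t)\to\infty$ for every tuning and initialization, and (iii) fails.

**(iv)⇒(i).** This is a standard separation argument for matrix inequalities; see [4]. There is nothing to prove if $\ker H=\{0\}$. Otherwise, the set
$$
\mathcal K=\operatorname{conv}\big\{Avv^{\mathsf T}+vv^{\mathsf T}A^{\mathsf T}:A\in\mathcal A,\ v\in\ker H,\ \|v\|=1\big\}
$$
is compact and, by (iv), disjoint from the positive-semidefinite cone. Strict separation gives $\Lambda\succeq0$ with $\max_{K\in\mathcal K}\operatorname{tr}(\Lambda K)<0$. Adding a small multiple of $I$ to $\Lambda$ preserves this inequality and yields (2.11). ∎

## Appendix E. Proof of Proposition 4.2

Quadratic detectability follows from $\partial f_2/\partial z=-1$. On the regions $\pm z\ge1$ the drift is linear, with matrices
$$
A_\pm=\begin{bmatrix}-3&\pm8\\1&-1\end{bmatrix}.
$$
The eigenvalues of $A_+$ are $1$ and $-5$, and $(2,1)$ is an eigenvector for the eigenvalue $1$. We show that the signal can escape through the upper region while the estimate escapes through the lower one.

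**The stationary gain.** Since $A_-$ is Hurwitz and $\eta>0$, the equation
$$
A_-\bar P+\bar PA_-^{\mathsf T}+\eta I-\bar PS\bar P=0
$$
has a solution $\bar P=\begin{bmatrix}k_1&k_2\\k_2&k_3\end{bmatrix}\succ0$ for which $A_--KH$ is Hurwitz, where $K=(k_1,k_2)^{\mathsf T}$. Entrywise,
$$
\eta=k_1^2+6k_1+16k_2,\qquad8k_3=k_1-4k_2-k_1k_2,\qquad k_2^2=2k_2-2k_3+\eta .
$$
Eliminating $\eta$ and $k_3$ gives
$$
4k_2^2=4k_1^2+k_1k_2+23k_1+76k_2. \tag{E.1}
$$
We have $k_1>0$, and $k_3>0$ implies $k_2<1$. If $0\le k_2<1$, then $4k_2^2\le76k_2$, which contradicts (E.1). If $-k_1/4\le k_2<0$, the left-hand side of (E.1) is at most $k_1^2/4$ and the right-hand side is at least $15k_1^2/4+4k_1$, again a contradiction. Hence $k_1+4k_2<0$.

By Cramer's rule, the vector $\hat w=2(I-A_-+KH)^{-1}K$ has second coordinate
$$
\hat w_2=\frac{2(k_1+4k_2)}{\det(I-A_-+KH)}<0.
$$
The determinant is positive because $A_--KH$ is Hurwitz.

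**Divergence.** Consider the linear equation in $\mathbb R^4$
$$
dZ_t=\begin{bmatrix}A_+&0\\KH&A_--KH\end{bmatrix}Z_t\,dt+\begin{bmatrix}Q^{1/2}dW_t\\K\,dV_t\end{bmatrix},\qquad Z_0=(X_0,\widehat X_0).
$$
Its matrix has the simple eigenvalue $1$, with eigenvector $w=(2,1,\hat w_1,\hat w_2)$. The other eigenvalues have negative real parts.

Choose $P_0=\bar P$, $\mathbb E(X_0)=r(2,1)$, and $\widehat X_0=r\hat w$. Then $Z_t=r\mathrm e^tw+\zeta_t$, where the law of $\zeta$ does not depend on $r$. The unstable component of $\mathrm e^{-t}\zeta_t$ is an $L^2$-bounded martingale, and the stable component of $\zeta_t$ is a stable Ornstein–Uhlenbeck process. Thus $\sup_t\mathrm e^{-t}\|\zeta_t\|<\infty$ almost surely. For large $r$, the event
$$
Z_{t,2}\ge r\mathrm e^t/2\quad\text{and}\quad Z_{t,4}\le-r|\hat w_2|\mathrm e^t/2\qquad\text{for all }t\ge0
$$
has probability at least $1/2$.

Increase $r$ if necessary. On this event the first half of $Z_t$ then stays in $\{z>1\}$, while the second half and all its sigma-points for $\bar P$ stay in $\{z<-1\}$. There $\mathcal L_{x,\bar P}=A_-x$ and $\mathcal R_{x,\bar P}=A_-\bar P$. By pathwise uniqueness up to the exit time from these regions, $(X_t,\widehat X_t)=Z_t$ and $P_t=\bar P$ for all $t$ on the event. It follows that $\mathbb E(\|E_t\|^2)\ge r^2\mathrm e^{2t}/8$. ∎
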